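# An Exact Sampling Condition for Least Squares Estimation of Probability Measures in Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares estimation of a probability measure on a compact parameter set from scalar aggregate data, collected at deterministic times $t_j$ in a compact interval. The known consistency theorem requires the times to have a limiting distribution that identifies the measure. We remove this requirement for models that are analytic in time, with errors satisfying an $L^2$ maximal inequality. If the model is identifiable and $\sum_j p(t_j)^2=\infty$ for every nonzero polynomial $p$, the estimator converges almost surely at every measure of full support, and in probability uniformly over all measures. For an infinite parameter set and independent Gaussian errors of constant variance, these conditions are necessary for any estimator to be consistent. Almost sure convergence at every measure holds under an additional growth condition, whose threshold for sub-Gaussian errors is $\log\log n$. Analyticity cannot be replaced by infinite differentiability. For merely continuous models, we construct a generalized least squares estimator that is strongly consistent whenever the sampled outputs of any two distinct measures have a difference that is not square summable.

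**Mathematics Subject Classification:** 62G05, 62G20, 62J02, 34A55.

**Key words:** aggregate data; Prohorov metric; strong consistency; sampling design; least squares.

## 1 Motivation

Measurements on a population often record only an average over its members. Suppose each member obeys a differential equation $\dot x=g(t,x;q)$, $x(0)=x_0$, with its own parameter $\theta=(q,x_0)\in\Theta$, and has a scalar output $y(t;\theta)$. If the parameters have distribution $P$, the mean output is
$$v_P(t)=\int_\Theta y(t;\theta)\,dP(\theta).$$
The data are
$$V_j=v_{P_0}(t_j)+\mathcal E_j,\qquad j=1,2,\dots,$$
and $P_0$ is estimated by a probability measure $P_n$ that minimizes
$$J_n(P)=\sum_{j=1}^n\big(V_j-v_P(t_j)\big)^2 .$$

Banks and Thompson [5, Theorem 4.3], building on [3], proved that $P_n\to P_0$ almost surely in the Prohorov metric. Their theory has since been carried to random partial and delay differential equations [4, 6]. Besides compactness, continuity, and independent identically distributed (i.i.d.) centered errors of finite variance, they make two assumptions on the sampling:

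- **(A6)** The empirical distributions of the $t_j$ converge weakly to a measure $\mu$.
- **(A7)** $\int(v_P-v_{P_0})^2d\mu>0$ for all $P\ne P_0$.

Conditions of this kind go back to Jennrich [13]. They force the information about $P_0$ to grow linearly in $n$, and they take no account of any set of observations of density zero. Our aim is to replace them by
$$\sum_{j=1}^\infty\big(v_P(t_j)-v_{P_0}(t_j)\big)^2=\infty\quad\text{for all }P\neq P_0. \tag{W}$$

Wu [18] introduced this condition. He showed that, for regular error laws, it is necessary for the existence of a consistent estimator. He proved it sufficient for finite parameter sets, and for compact ones under further conditions; see also [16]. In finite-dimensional linear regression it is sufficient by a theorem of Lai, Robbins and Wei [14]. Pronzato [17] obtained strong consistency under slow growth of the sums when the regressors take finitely many values. However, finitely many times cannot distinguish all measures on an infinite $\Theta$. Jacob [12] states a sufficiency result without growth conditions for Euclidean parameters. We do not use it, and Example 4.4 shows that its analogue for measures is false. The nonparametric theory of [10] concerns the normalized empirical norm, which need not determine $P_0$ under (W).

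We work with outputs that are analytic in time, as is the case when $g$ and the observation map are analytic. Our main result, Theorem 4.1, is that (W) alone gives almost sure convergence at every $P_0$ of full support, and at a wider class of measures defined in Section 2. The sums in (W) may diverge arbitrarily slowly.

Theorem 4.2 treats every $P_0$. It gives convergence in probability under (W), and almost sure convergence under growth conditions far weaker than linear growth. For analytic models it therefore contains the theorem of [5]. Theorem 4.3 identifies the admissible sampling sequences by a condition that does not involve the model.

Analyticity is a stronger regularity assumption than the one in [5]. Example 4.5 shows that, under (W), infinite differentiability is not enough. Section 5 treats the computed estimator, and Section 6 handles merely continuous models by generalized least squares.

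## 2 The Prohorov Metric Setting

Let $\mathcal P(\Theta)$ be the set of Borel probability measures on a compact metric space $\Theta$, with the Prohorov metric $\rho\le1$. This space is compact, and $\rho$ metrizes weak convergence [5, Sections 2 and 3]. Also, $\rho$ is bounded by the total variation distance. We write $\Delta_\theta$ for the Dirac measure at $\theta$.

For real sequences put $\langle a,b\rangle_n=\sum_{j\le n}a_jb_j$ and $\|a\|_n^2=\langle a,a\rangle_n$. A function $f$ of time is identified with the sequence $(f(t_j))$. With $\inf\emptyset=\infty$, define
$$D_n(\delta)=\inf\{\|v_P-v_{P_0}\|_n^2:\ \rho(P,P_0)\ge\delta\}.$$

We use the following assumptions.

**(H1)** $\Theta$ is a compact metric space. The $t_j$ form a deterministic sequence in a compact interval, rescaled to be $T=[0,1]$.

**(H2)** There is a constant $K$ such that, for all $N$ and all real sequences $c$,
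$$E\max_{n\le N}\langle c,\mathcal E\rangle_n^2\le K^2\|c\|_N^2 .$$

**(H3)** The output $y$ is continuous on $T\times\Theta$. The functions $y(\cdot;\theta)$ extend holomorphically, with a common bound, to a common complex neighborhood of $T$.

By Doob's inequality, (H2) holds for martingale differences with bounded variances, and hence for the errors of [5].

Under (H3), choose a bounded convex open set $U\supset T$ whose closure lies in the given neighborhood. Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on $U$ that are real on $T$, with the supremum norm. By Vitali's theorem, $\theta\mapsto y(\cdot;\theta)$ is continuous into $\mathcal B$. Hence $P\mapsto v_P$ is continuous into $\mathcal B$ and, by Cauchy's estimates, into $C^\infty(T)$.

**Definition 2.1.** Let
$$\mathcal V=\Big\{\int y(\cdot;\theta)\varphi(\theta)\,dP_0(\theta):\ \varphi\text{ bounded and Borel},\ \int\varphi\,dP_0=0\Big\}.$$
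We call $P_0$ *ample* if, for some $U$ as above, the closure of $\mathcal V$ in $\mathcal B$ contains $y(\cdot;\theta)-v_{P_0}$ for every $\theta\in\Theta$.

**Proposition 2.2.** *Under (H1) and (H3), $P_0$ is ample in each of the following cases.*

(a) *The support of $P_0$ is $\Theta$.*

(b) *$\Theta$ lies in a connected open set $O\subset\mathbb R^d$, and $y$ is real analytic on a neighborhood of $T\times O$. The support of $P_0$ has positive Lebesgue measure, or $d=1$ and the support is infinite.*

*Proof.* Let $\theta$ be in the support. Take $\varphi=1_A/P_0(A)-1$, with $A$ a ball shrinking to $\theta$. This shows that $y(\cdot;\theta)-v_{P_0}\in\overline{\mathcal V}$, and proves (a).

For (b), choose a connected open set $O'\supset\Theta$ with compact closure in $O$. For small $U$, the map $\theta\mapsto y(\cdot;\theta)$ is real analytic from $O'$ into $\mathcal B$. If $\ell\in\mathcal B^*$ annihilates $\mathcal V$, the analytic function $\theta\mapsto\ell(y(\cdot;\theta)-v_{P_0})$ vanishes on the support of $P_0$, and therefore on $O'$. Now apply the Hahn–Banach theorem. ∎

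## 3 Some Auxiliary Results

Assume (H1) and (H2) throughout this section. Let $\mathcal M_k$ be the compact set of monic polynomials of degree $k$ with all zeros in $T$, and put
$$\Lambda_k(n)=\min_{p\in\mathcal M_k}\|p\|_n^2 .$$
This nondecreasing sequence will take the place of the sample size. We shall show that $D_n(\delta)$ is at least a multiple of some $\Lambda_k(n)$. We shall also show that, after a suitable finite-dimensional space is projected out, the noise term is $O((1+\Lambda_k(n))^{3/4})$.

We repeatedly use Dini's theorem in the following form. If continuous functions on a compact space increase pointwise to $+\infty$, then their minima tend to $+\infty$.

**Lemma 3.1.** *Let $s_n\ge0$ be deterministic and nondecreasing. If $E\max_{n\le N}X_n^2\le Cs_N$ for all $N$, then almost surely $\sup_n|X_n|/(1+s_n)^{3/4}<\infty$.*

*Proof.* For $r\ge0$ let $Y_r=\sup\{|X_n|:s_n\le2^r\}$, with $\sup\emptyset=0$. Monotone convergence gives $EY_r^2\le C2^r$. Thus $\sum_r2^{-3r/2}Y_r^2<\infty$ almost surely. For each $n$, use the least $r\geq 0$ with $s_n\le 2^r$. ∎

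For a finite-dimensional space $G$ of sequences, let $\Pi_n$ be the orthogonal projection of $\mathbb R^n$ onto the restriction of $G$ to the first $n$ coordinates. Let $R_n=I-\Pi_n$. The next lemma is a maximal-inequality form of the recursive residual argument of [14].

**Lemma 3.2.** *If $\dim G=m$, then for every sequence $a$ and every $N$,*
$$E\max_{n\le N}\langle\mathcal E,R_na\rangle_n^2\le(6^mK)^2\|R_Na\|_N^2 .$$

*Proof.* First let $G$ be spanned by one sequence $g\neq0$. Put $A_n=\|g\|_n^2$, and let $j_0$ be the first index with $g_{j_0}\ne0$. Define $(Wa)_j=a_j$ for $j<j_0$, $(Wa)_{j_0}=0$, and
$$(Wa)_j=\sqrt{A_{j-1}/A_j}\,\Big(a_j-g_j\frac{\langle g,a\rangle_{j-1}}{A_{j-1}}\Big),\qquad j>j_0 .$$
For $n\ge j_0$ we have $\|R_na\|_n^2=\|a\|_n^2-\langle g,a\rangle_n^2/A_n$. Computing increments gives $\|R_na\|_n^2=\|Wa\|_n^2$ for all $n$. By polarization,
$$\langle a,R_nb\rangle_n=\langle Wa,Wb\rangle_n. \tag{3.1}$$
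In particular, $W$ is a contraction on each $\mathbb R^N$.

We claim that $W\mathcal E$ satisfies (H2) with constant $6K$. Fix $c$ and $N$, and put
$$M_n=\langle g,\mathcal E\rangle_n,\qquad B_n=\sum_{\max(n,j_0)<j\le N}\frac{c_jg_j}{\sqrt{A_{j-1}A_j}} .$$
Summation by parts gives the algebraic identity
$$\langle c,W\mathcal E\rangle_n=\langle d,\mathcal E\rangle_n+B_nM_n,\qquad n\le N,$$
where $d_j=c_jW_{jj}-B_jg_j$. Since $B_N=0$, we have $d=W^{\mathsf T}c$ in $\mathbb R^N$, and so $\|d\|_N\le\|c\|_N$.

For $r\in\mathbb Z$ define
$$I_r=\{n\le N:2^r\le A_n<2^{r+1}\},\qquad u_r=\Big(\sum_{j\le N,\ j-1\in I_r}c_j^2\Big)^{1/2}.$$
The terms $g_j^2/(A_{j-1}A_j)=A_{j-1}^{-1}-A_j^{-1}$ telescope. The Cauchy–Schwarz inequality therefore gives $|B_n|\le\sum_{s\ge r}2^{-s/2}u_s$ for $n\in I_r$. By (H2), $E\max_{n\in I_r}M_n^2\le K^22^{r+1}$. Young's convolution inequality now yields
$$E\max_{n\le N}(B_nM_n)^2\le2K^2\sum_r\Big(\sum_{s\ge r}2^{(r-s)/2}u_s\Big)^2\le\frac{2K^2\|c\|_N^2}{(1-2^{-1/2})^2}\le25K^2\|c\|_N^2 .$$
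The claim follows from the triangle inequality in $L^2$.

For general $G$, write $G=\operatorname{span}(g)\oplus G'$, and let $W$ belong to $g$. Then
$$\|R_na\|_n^2=\min_{h\in G'}\|Wa-Wh\|_n^2 .$$
By polarization, $\langle\mathcal E,R_na\rangle_n$ equals the corresponding expression for the errors $W\mathcal E$, the sequence $Wa$, and the space $WG'$. Induction on $m$ completes the proof, the case $m=0$ being (H2). ∎

**Corollary 3.3** (cf. [14]). *Let $G$ have basis $g_1,\dots,g_m$, and suppose $\|g\|_n\to\infty$ for every nonzero $g\in G$. For large $n$ there is a unique $\beta_n\in\mathbb R^m$ with $\Pi_n\mathcal E=\sum_i\beta_{n,i}g_i$ in $\mathbb R^n$, and $\beta_n\to0$ almost surely.*

*Proof.* By Dini's theorem, $\min_{|\beta|=1}\|\sum\beta_ig_i\|_n\to\infty$. Fix $i$, and let $R_n'$ belong to the span of the other basis elements. Then $s_n=\|R_n'g_i\|_n^2$ increases to infinity, and $\beta_{n,i}=\langle\mathcal E,R_n'g_i\rangle_n/s_n$. Apply Lemmas 3.2 and 3.1. ∎

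Let $F$ be a set of functions on $T$, and let $G$ be a finite-dimensional space of functions on $T$. We say that *$G$ interpolates $F$ to order $k$* if there is a constant $B$ such that, for every $p\in\mathcal M_k$, every $f\in F$ can be written as
$$f=g+ph,\qquad g\in G,\quad h\in C^1(T),\quad \sup|h|+\sup|h'|\le B .$$

If $p$ has zeros $x_1,\dots,x_k$, Newton's divided difference formula reads
$$f(t)=\sum_{i=1}^kf[x_1,\dots,x_i]\prod_{l<i}(t-x_l)+p(t)\,f[x_1,\dots,x_k,t]. \tag{3.2}$$
The last divided difference and its $t$-derivative are bounded by $\sup|f^{(k)}|$ and $\sup|f^{(k+1)}|$, respectively. Thus the polynomials of degree less than $k$ interpolate every bounded subset of $C^{k+1}(T)$ to order $k$.

**Lemma 3.4.** *Suppose $G$ interpolates $F$ to order $k$, and let $Z_n=\sup_{f\in F}|\langle\mathcal E,R_nf\rangle_n|$. Then $EZ_n^2\le C\Lambda_k(n)$, and almost surely $Z_n=O((1+\Lambda_k(n))^{3/4})$.*

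*Proof.* Fix $N$, and let $p$ attain $\Lambda_k(N)$. Write $f=g+ph$ and
$$h(t)=h(0)+\int_0^1h'(s)1_{(s,1]}(t)\,ds .$$
Since $R_ng=0$,
$$Z_n\le B|\langle\mathcal E,R_np\rangle_n|+B\int_0^1|\langle\mathcal E,R_n(p1_{(s,1]})\rangle_n|\,ds .$$
Minkowski's inequality and Lemma 3.2 give $E\max_{n\le N}Z_n^2\le C\|p\|_N^2=C\Lambda_k(N)$. Apply Lemma 3.1. ∎

The lower bound on $D_n(\delta)$ rests on the classical finite difference proof of sublevel set estimates.

**Lemma 3.5.** *Let $\mathcal K\subset C^\infty(T)$ be compact, and suppose no member has a zero of infinite order. There are $k\ge1$ and $c>0$ such that each $f\in\mathcal K$ satisfies $|f|\ge c|p|$ on $T$ for some $p\in\mathcal M_k$.*

*Proof.* By compactness of $\mathcal K\times T$, there are $l\ge1$ and $c_0>0$ with $\max_{0\le i\le l}|f^{(i)}(t)|\ge2c_0$ for all $f$ and $t$. Divide $T$ into $L$ equal intervals so short that all these derivatives oscillate by at most $c_0$ on each. Given $f$ and one such interval $I$, there is then an $i\le l$ with $|f^{(i)}|\ge c_0$ on $I$.

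Suppose $i\ge1$. By Rolle's theorem, $f$ has at most $i$ zeros in $I$ and $f'$ has at most $i-1$. So $I$ splits into at most $2i$ intervals on which $|f|$ is monotone. On one of these, let $z$ be the endpoint where $|f|$ is least. For $t$ in that interval, the $i$th finite difference of $f$ at $z$ with step $(t-z)/i$ gives
$$c_0(|t-z|/i)^i\le2^i|f(t)| .$$
Hence $|f(t)|\ge c_0(2l)^{-l}|t-z|^l$. If $i=0$, the same bound holds on $I$ for any $z\in I$.

At most $2lL$ points $z$ occur. Repeat some of them to obtain exactly that many, and take $p(t)=\prod_z(t-z)^l$. Each factor has modulus at most one on $T$, so the assertion holds with $k=2l^2L$. ∎

**Corollary 3.6.** *Assume (H3), and let (W) hold at $P_0$. For each $\delta>0$ there are $k\geq1$ and $c>0$ such that*
$$D_n(\delta)\to\infty,\qquad D_n(\delta)\ge c\Lambda_k(n). \tag{3.3}$$
*If (W) holds at every $P_0$, the same is true of $\inf_{P_0}D_n(\delta)$.*

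*Proof.* The functions $v_P-v_{P_0}$ with $\rho(P,P_0)\ge\delta$ form a compact subset of $C^\infty(T)$. They are analytic, and nonzero by (W). Apply Dini's theorem and Lemma 3.5. For the last assertion, let $P_0$ vary as well. ∎

In the main theorem, the space $G$ must consist of directions in which $P_0$ can be perturbed, so polynomials will not serve. The next lemma provides one such space that works for all interpolation nodes at once.

We use two standard facts. The local ring of holomorphic germs at a point of $\mathbb C^d$ is Noetherian [11, Chapter VI]. In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $I$ satisfies $I=\bigcap_r(I+\mathfrak m^r)$; this is Krull's theorem [2, Chapter 10].

**Lemma 3.7.** *Let $\mathcal V$ be a separable linear subspace of $\mathcal B$, and let $F\subset\overline{\mathcal V}$ be bounded. For every $k\geq1$, some finite-dimensional subspace $G\subset\mathcal V$ interpolates $F$ to order $k$.*

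*Proof.* Let $g_1,g_2,\dots$ be dense in $\mathcal V$. For $x\in U^k$ and $\lambda\in\mathbb C^k$ put
$$N_xf=(f[x_1],\dots,f[x_1,\dots,x_k]),\qquad\Phi_f(x,\lambda)=\sum_{i=1}^k\lambda_i(N_xf)_i .$$
By the Hermite–Genocchi integral formula, $\Phi_f$ is holomorphic. Moreover, convergence of $f$ in $\mathcal B$ implies locally uniform convergence of $\Phi_f$.

Let $X$ be the product of $T^k$ and the unit sphere of $\mathbb R^k$, and fix $\xi\in X$. The germs of the $\Phi_{g_i}$ at $\xi$ generate an ideal $I$, and finitely many of them suffice to generate it.

Membership in $I+\mathfrak m^r$ is a linear condition on finitely many Taylor coefficients, so it is preserved under locally uniform limits. Hence, for $f\in\overline{\mathcal V}$, the germ of $\Phi_f$ lies in every $I+\mathfrak m^r$. By Krull's theorem it lies in $I$. Thus, for some integer $m$,
$$|\Phi_f|\le m\max_{i\le m}|\Phi_{g_i}| \tag{3.4}$$
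near $\xi$. By compactness, (3.4) holds on all of $X$ for some $m=m(f)$.

For fixed $m$, the functions $f\in\overline{\mathcal V}$ satisfying (3.4) on $X$ form a closed, convex, symmetric set. These sets cover $\overline{\mathcal V}$. By Baire's theorem, one of them contains a ball about zero. Since $F$ is bounded, there are $C$ and $m$ such that
$$|\lambda\cdot N_xf|\le C\max_{i\le m}|\lambda\cdot N_xg_i|\qquad(f\in F,\ x\in T^k,\ \lambda\in\mathbb R^k).$$

The right side is the support function of $C\operatorname{conv}\{\pm N_xg_i:i\le m\}$. So for each $f$ and $x$ there is $g\in C\operatorname{conv}\{\pm g_i:i\le m\}$ with $N_x(f-g)=0$. These differences $f-g$ are bounded in $\mathcal B$, and hence in $C^{k+1}(T)$. Apply (3.2) to $f-g$, and take $G=\operatorname{span}(g_1,\dots,g_m)$. ∎

Finally, we bound the projected noise by tracking a Gram determinant, a device familiar from [15]. Call the errors *sub-Gaussian* if, for some $\sigma>0$, all $j$ and all real $\lambda$,
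$$E[e^{\lambda\mathcal E_j}\mid\mathcal E_1,\dots,\mathcal E_{j-1}]\le e^{\sigma^2\lambda^2/2}.$$

**Lemma 3.8.** *Let $G$ be a finite-dimensional space of bounded sequences. For each $\eta>0$, almost surely $\|\Pi_n\mathcal E\|_n^2=O((\log n)^{1+\eta})$. For sub-Gaussian errors, almost surely $\|\Pi_n\mathcal E\|_n^2=O(\log\log n)$.*

*Proof.* Let $x_j\in\mathbb R^m$ list the $j$th terms of a basis. Put $\Gamma_n=\sum_{j\le n}x_jx_j^{\mathsf T}$ and $S_n=\sum_{j\le n}x_j\mathcal E_j$. From some $n_0$ on, $\Gamma_n$ is invertible and $\|\Pi_n\mathcal E\|_n^2=S_n^{\mathsf T}\Gamma_n^{-1}S_n$.

Assign $n\ge n_0$ to block $r$ if $2^r\le\det\Gamma_n/\det\Gamma_{n_0}<2^{r+1}$. Then $r=O(\log n)$. Let $n_r$ be the first index of a nonempty block. Within that block, the eigenvalues of $\Gamma_{n_r}^{-1}\Gamma_n$ are at least one and have product less than two. So $\Gamma_{n_r}\le\Gamma_n\le2\Gamma_{n_r}$.

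It follows that, in block $r$, $\|\Pi_n\mathcal E\|_n^2$ is at most
$$Y_r=\sup_{n\text{ in block }r}|\Gamma_{n_r}^{-1/2}S_n|^2 .$$
Each coordinate of $\Gamma_{n_r}^{-1/2}S_n$ has the form $\langle c,\mathcal E\rangle_n$, with $\|c\|_n^2\le2$ throughout the block. Hence $EY_r\le2mK^2$, and $\sum_rY_r/(1+r)^{1+\eta}<\infty$ almost surely.

For sub-Gaussian errors, the maximal inequality for exponential supermartingales gives $\Pr(Y_r>mu)\le2me^{-u/(4\sigma^2)}$. Take $u=8\sigma^2\log(r+2)$ and apply the Borel–Cantelli lemma. ∎

## 4 Existence and Consistency of the Estimator

### 4.1 Existence

The cost $J_n$ is jointly continuous in the data and in $P$, and $\mathcal P(\Theta)$ is compact. A minimizer can therefore be chosen as a Borel function of the data; see [5, Theorem 4.1] or [1, Theorem 18.19].

To include computed estimates, we call a sequence of Borel functions $P_n=P_n(V_1,\dots,V_n)$ a *least squares estimator* if, almost surely,
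$$J_n(P_n)\le\min_PJ_n(P)+\gamma\quad\text{for all }n. \tag{4.1}$$
Here $\gamma\ge0$ is a finite random variable that depends on neither $n$ nor $P_0$. Exact minimizers have $\gamma=0$.

### 4.2 Consistency

**Theorem 4.1.** *Assume (H1)–(H3). Let $P_0$ be ample, for instance of full support, and let (W) hold at $P_0$. Then every least squares estimator satisfies $\rho(P_n,P_0)\to0$ almost surely.*

*Proof.* We compare $P_n$ with a small perturbation of $P_0$ that fits a finite-dimensional part of the noise exactly.

Fix $\delta>0$ and take $k$ from Corollary 3.6. The space $\mathcal V$ of Definition 2.1 is separable, because it lies in the closed span of the compact set $\{y(\cdot;\theta):\theta\in\Theta\}$. Since $P_0$ is ample,
$$F=\{v_P-v_{P_0}:P\in\mathcal P(\Theta)\}$$
is a bounded subset of $\overline{\mathcal V}$. Choose $G\subset\mathcal V$ by Lemma 3.7, and define $Z_n$ as in Lemma 3.4. That lemma and (3.3) give, almost surely,
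$$2Z_n+\gamma=o(D_n(\delta)). \tag{4.2}$$

Let $g_i=\int y(\cdot;\theta)\varphi_i\,dP_0$, $1\le i\le m$, be a basis of $G$, where the $\varphi_i$ are bounded and have mean zero. For all small $\beta\in\mathbb R^m$, the formula
$$dP^\beta=\Big(1+\sum_i\beta_i\varphi_i\Big)dP_0$$
defines a probability measure with $v_{P^\beta}-v_{P_0}=\sum_i\beta_ig_i$. Condition (W) therefore gives $\|g\|_n\to\infty$ for every nonzero $g\in G$.

By Corollary 3.3, $\Pi_n\mathcal E$ is represented by $h_n=\sum_i\beta_{n,i}g_i$, with $\beta_n\to0$ almost surely. In particular, $P^{\beta_n}$ and $P^{-\beta_n}$ are probability measures for large $n$.

Put $f_n=v_{P_n}-v_{P_0}$. Since $\mathcal E=R_n\mathcal E+h_n$ and $R_n\mathcal E\perp h_n$ in $\mathbb R^n$,
$$J_n(P^{\beta_n})=\|R_n\mathcal E\|_n^2,\qquad J_n(P_n)=\|R_n\mathcal E\|_n^2-2\langle\mathcal E,R_nf_n\rangle_n+\|f_n-h_n\|_n^2 .$$
Hence (4.1) gives $\|f_n-h_n\|_n^2\le2Z_n+\gamma$.

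The probability measure $Q_n=\frac12(P_n+P^{-\beta_n})$ satisfies $v_{Q_n}-v_{P_0}=\frac12(f_n-h_n)$. By (4.2), $\|v_{Q_n}-v_{P_0}\|_n^2<D_n(\delta)$ for large $n$, and so $\rho(Q_n,P_0)<\delta$. Since $P^{-\beta_n}\to P_0$ in total variation,
$$\limsup_n\rho\big(\tfrac12(P_n+P_0),P_0\big)\le\delta\quad\text{almost surely}.$$
Let $\delta$ run through a sequence tending to zero. Then, almost surely, $\frac12(P_n+P_0)\to P_0$ weakly, and therefore $P_n\to P_0$ weakly. ∎

**Theorem 4.2.** *Assume (H1)–(H3), and let $P_n$ be a least squares estimator. Let $P_0$ be any measure at which (W) holds.*

(a) *We have $E\rho(P_n,P_0)\to0$. If (W) holds at every measure, the convergence is uniform in $P_0$.*

(b) *Suppose $D_n(\delta)/\ell_n\to\infty$ for every $\delta>0$, where $\ell_n=(\log n)^{1+\eta}$ for some $\eta>0$. Then $\rho(P_n,P_0)\to0$ almost surely. For sub-Gaussian errors one may take $\ell_n=\log\log n$.*

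*Proof.* Fix $\delta$ and take $k$ from Corollary 3.6. Let $G$ be the polynomials of degree less than $k$, and let $F=\{v_P-v_Q:P,Q\in\mathcal P(\Theta)\}$. Lemma 3.4 applies by (3.2).

With $f_n=v_{P_n}-v_{P_0}$, comparison with $P_0$ in (4.1) gives
$$\|f_n\|_n^2\le2\langle\mathcal E,f_n\rangle_n+\gamma\le2\|\Pi_n\mathcal E\|_n\|f_n\|_n+2Z_n+\gamma .$$
Therefore $\rho(P_n,P_0)\ge\delta$ implies
$$D_n(\delta)\le4\|\Pi_n\mathcal E\|_n^2+4Z_n+2\gamma. \tag{4.3}$$

By (H2), $E\|\Pi_n\mathcal E\|_n^2\le kK^2$. Also $EZ_n\le C\Lambda_k(n)^{1/2}$. By (3.3) and Markov's inequality, the probability of (4.3) tends to zero. Its right side does not involve $P_0$, so the uniform part of Corollary 3.6 gives uniformity. Since $\rho\le1$, (a) follows.

In case (b), Lemmas 3.4 and 3.8 show that the right side of (4.3) is almost surely $o(D_n(\delta))$. So (4.3) holds for only finitely many $n$. ∎

Under (A6), $n^{-1}\|v_P-v_{P_0}\|_n^2$ converges uniformly in $P$, by compactness. With (A7) this gives $\liminf_n D_n(\delta)/n>0$. Thus part (b) includes [5, Theorem 4.3] for models satisfying (H1) and (H3).

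We can now describe the admissible sampling sequences. The implication (v) ⇒ (i) below is Wu's necessity argument [18].

**Theorem 4.3.** *Assume (H1) and (H3), with $\Theta$ infinite. Let the errors be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and let $P_n$ be a least squares estimator. The following are equivalent.*

(i) *Condition (W) holds at every $P_0$.*

(ii) *The map $P\mapsto v_P$ is injective, and*
$$\sum_{j=1}^\infty p(t_j)^2=\infty\quad\text{for every nonzero real polynomial }p. \tag{4.4}$$

(iii) *$P_n\to P_0$ almost surely for every $P_0$ of full support.*

(iv) *$\sup_{P_0}E\rho(P_n,P_0)\to0$.*

(v) *Some sequence of estimators converges to $P_0$ in probability for every $P_0$ of full support.*

*The implications (i) ⇔ (ii), (i) ⇒ (iii) and (i) ⇒ (iv) hold for all errors satisfying (H2).*

*Proof.* Lemma 3.5, applied to the single function $v_P-v_{P_0}$, shows that (ii) implies (i).

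Assume (i). Injectivity is immediate. Suppose that $\sum p(t_j)^2<\infty$ for some $p\ne0$. Let $q\in\mathcal M_k$ collect the zeros of $p$ in $T$, with multiplicity, so that $|q|\le C|p|$ on $T$.

Choose $k+2$ distinct points of $\Theta$. They carry a nonzero signed measure $\nu$ of total mass zero such that $\int y(\cdot;\theta)\,d\nu$ is divisible by $q$, because this imposes only $k+1$ homogeneous linear conditions. Write $\nu$ as a multiple of $P-Q$, with $P\neq Q$ probability measures. Then $|v_P-v_Q|\le C'|p|$ on $T$, which contradicts (i). Thus (ii) holds.

Theorems 4.1 and 4.2 show that (i) implies (iii) and (iv). Each of these implies (v).

Finally, suppose that $\sum(v_P(t_j)-v_Q(t_j))^2<\infty$ for some $P\ne Q$. After averaging both with one measure of full support, we may assume that both have full support. By Kakutani's theorem, a square summable shift of an i.i.d. Gaussian sequence has an equivalent law. Convergence in probability is preserved under an equivalent law. So no estimator can converge to $P$ under $P$ and to $Q$ under $Q$, and (v) fails. ∎

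Condition (4.4) holds whenever $(t_j)$ has infinitely many cluster points, however rarely they are approached. If $t_j\to t_*$, it holds exactly when $\sum_j|t_j-t_*|^r=\infty$ for all $r>0$.

For example, take exponential growth, $y(t;\theta)=e^{\theta t}$ with $\Theta=[0,1]$. If $t_j=1/\log(j+2)$, the limiting design is $\Delta_0$ and (A7) fails for every $P_0$. Nevertheless all five statements hold, and Proposition 2.2 extends (iii) to every $P_0$ with infinite support. If $t_j=j^{-\alpha}$ with $\alpha>0$, all five statements fail.

### 4.3 Sharpness of the Assumptions

In both examples the errors are i.i.d. $N(0,1)$, and $P_n$ is any exact minimizer. The first example shows that ampleness cannot be omitted from Theorem 4.1, and that the iterated logarithm in Theorem 4.2 is sharp.

**Example 4.4.** *There are a jointly analytic model on $T\times[0,1]$ and a sampling sequence for which (W) holds at every measure, with the following property. At $P_0=\Delta_0$,*
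$$\liminf_n\frac{D_n(\delta)}{\log\log n}>0\quad\text{for every }\delta>0,$$
*yet almost surely $P_n$ does not converge to $P_0$.*

*Proof.* Let
$$y(t;\theta)=\theta^2(1-\theta)(1-t)+\theta(1-\theta)^2t+t(1-t)e^{\theta t}.$$
Then $0\le y\le1$. If $v_P=v_Q$, evaluation at $0$ and $1$ shows that the first two terms have equal integrals. So $P$ and $Q$ have the same Laplace transform, and $P=Q$.

Put $L_n=\log\log n$. Choose the times so that, among the first $n$:

- $a_n\sim\sqrt{nL_n}$ of them equal $0$;
- $c_n\sim L_n/100$ of them are successive terms of a sequence equidistributed in $(0,1)$;
- the remaining $b_n\sim n$ equal $1$.

Then (4.4) holds, and hence so does (W). Equidistribution and compactness of $\mathcal M_k$ give $\liminf_n\Lambda_k(n)/L_n>0$ for each $k$. Corollary 3.6 gives the assertion about $D_n(\delta)$.

Let $\zeta_n\sqrt{a_nL_n}$ and $\zeta_n'\sqrt{b_nL_n}$ be the sums of the errors observed at times $0$ and $1$, respectively. For a measure $P$ put
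$$x=v_P(0)\sqrt{a_n/L_n},\qquad x'=v_P(1)\sqrt{b_n/L_n},\qquad w=\int\theta^3dP .$$
These numbers are nonnegative. The Cauchy–Schwarz inequality gives $v_P(0)^2\le w\,v_P(1)$. Since $a_n\sim\sqrt{b_nL_n}$, for large $n$ and all $P$,
$$x^2\le2wx'. \tag{4.5}$$

As $v_{P_0}(0)=v_{P_0}(1)=0$, we can write
$$\frac{J_n(P)-J_n(P_0)}{L_n}=q_n(P)+r_n(P),\qquad q_n(P)=x^2-2\zeta_nx+x'^2-2\zeta_n'x' .$$
The remainder $r_n$ comes from the $c_n$ interior times, each of which contributes at most $(1+2|\mathcal E_j|)/L_n$ in modulus. By the strong law, almost surely $\sup_P|r_n(P)|\le0.03$ for large $n$.

By the law of the iterated logarithm, almost surely $|\zeta_n|,|\zeta_n'|\le2$ eventually, and $\zeta_n\ge1$ on an infinite set of indices. Condition on the errors at time $0$, which fixes this set. Along it, the variables $\zeta_n'\sqrt{L_n}$ are standard normal. The event that their lower limit is at most $-1$ has positive probability and is a tail event, so it has probability one. Thus, almost surely, for infinitely many $n$,
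$$1\le\zeta_n\le2,\qquad-2\le\zeta_n'\le0 .$$

Along these indices, test the measure $\Delta_{1-s}$ with $s=\frac1{10}\sqrt{L_n/a_n}$. It has $x\to0.1$ and $x'\to0.01$, so its value of $q_n$ is at most $-0.1499+o(1)$. Hence $q_n(P_n)\le-0.08$ for all large such $n$.

For $P_n$ we then have $x^2-4x+x'^2\le-0.08$, which forces $x\ge0.02$ and $x'\le2$. By (4.5), $\int\theta^3dP_n\ge10^{-4}$ infinitely often. But $\int\theta^3dP_0=0$. ∎

Least squares over a convex set can have a suboptimal rate [7]. The second example shows that, without analyticity, it can be inconsistent although a consistent estimator exists (Theorem 6.1).

**Example 4.5.** *Let $\Theta=\mathbb N\cup\{\infty\}$ be the one-point compactification. There are a continuous map $\theta\mapsto y(\cdot;\theta)\in C^\infty(T)$, a sampling sequence satisfying (W) at every measure, and indices $n_r\to\infty$, such that $P_{n_r}\to\Delta_\infty$ almost surely for every $P_0$.*

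*Proof.* Let $y(\cdot;\infty)=0$. Let the $y(\cdot;k)$ be bump functions with disjoint supports, tending to zero in $C^\infty(T)$, with $y(2^{-k};k)=h_k\in(0,1]$.

We choose integers $0=K_0<K_1<\cdots$ below. At stage $r$, call $k$ *old* if $k\le K_{r-1}$, and *new* if $K_{r-1}<k\le K_r$. Sample the time $2^{-k}$ once for each old $k$, and $\lceil h_k^{-2}\rceil$ times for each new $k$. Let $n_r$ be the last index of stage $r$. Every $2^{-k}$ is sampled infinitely often, so (W) holds at every measure.

With $p_k=P(\{k\})$ and $p_k^0=P_0(\{k\})$,
$$J_{n_r}(P)-J_{n_r}(P_0)=\sum_{k\le K_r}\big[s_k^2(p_k-p_k^0)^2-2s_kz_k(p_k-p_k^0)\big].$$
Here $s_k^2$ is $h_k^2$ times the number of observations at $2^{-k}$, and for fixed $r$ the $z_k$ are i.i.d. standard normal. We have $1\le s_k^2\le2$ for new $k$, and $1\le s_k^2\le r+1$ for old $k$.

The derivative in an old coordinate is at least $-2(r+1)(1+|z_k|)$. In a new coordinate with $z_k\ge0$, it is at most $4-2z_k$. For $r\geq 2$, choose $K_r$ so large that, with probability at least $1-2^{-r}$,
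$$\max_{k\text{ new}}z_k>2+(r+1)\Big(1+\max_{k\text{ old}}|z_k|\Big).$$
On this event, moving mass from any old index to the best new index lowers the cost. So $P_{n_r}$ has no mass on $\{1,\dots,K_{r-1}\}$. Apply the Borel–Cantelli lemma. ∎

## 5 Computational Convergence

In computation, one selects nodes $\theta_1,\dots,\theta_M$ and numerical outputs $y^N$, and minimizes
$$J_n^N(\pi)=\sum_{j\le n}\Big(V_j-\sum_{i\le M}\pi_i\,y^N(t_j;\theta_i)\Big)^2$$
over probability vectors $\pi$. Let $P_{n,M}^N=\sum\pi_i\Delta_{\theta_i}$ for a measurable choice of minimizer. The result [5, Theorem 5.1] gives subsequential convergence as $M,N\to\infty$ with $n$ fixed. The next theorem lets the three indices grow together.

**Theorem 5.1.** *Assume (H1)–(H3). For each $n$, choose deterministic nodes and a numerical scheme such that:*

1. *for every $\theta\in\Theta$, some node satisfies $\max_{j\le n}|y(t_j;\theta)-y(t_j;\theta_i)|\le n^{-2}$;*
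2. *$|y^N(t_j;\theta_i)-y(t_j;\theta_i)|\le n^{-2}$ for all $i\le M$ and $j\le n$.*

*Then $P_{n,M}^N$ satisfies (4.1), so Theorems 4.1–4.3 apply to it.*

*Proof.* All exact and numerical outputs have a common bound. Changing each of the $n$ outputs by at most $n^{-2}$ therefore changes the cost by at most
$$n^{-2}\sum_{j\le n}(2|\mathcal E_j|+C)\le\gamma_0:=\sum_{j\ge1}j^{-2}(2|\mathcal E_j|+C).$$
By (H2), $E\gamma_0<\infty$.

Take an exact minimizer of $J_n$, and move the mass at each $\theta$ to the first node given by condition 1. Call the resulting measure $Q$. Identifying measures on the nodes with their weights, we obtain
$$J_n(P_{n,M}^N)\le J_n^N(P_{n,M}^N)+\gamma_0\le J_n^N(Q)+\gamma_0\le J_n(Q)+2\gamma_0\le\min_PJ_n(P)+3\gamma_0 .\qquad∎$$

## 6 Extensions to Other Error and Output Models

Assumption (H2) allows serial correlation without any change to the estimator. Suppose $\mathcal E_j=\sum_{i\ge0}\alpha_ie_{j-i}$, where $\sum|\alpha_i|<\infty$ and the $e_j$ are martingale differences with variances at most $\sigma^2$. The inequalities of Doob and Minkowski give (H2) with $K=2\sigma\sum|\alpha_i|$. This covers stationary causal autoregressive errors with unknown coefficients.

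Theorem 4.2 does not use linearity in $P$. Its proof applies to any continuous map $P\mapsto v_P\in C^\infty(T)$ for which no nonzero difference $v_P-v_Q$ has a zero of infinite order. In particular, the individual dynamics may depend on $P$.

For outputs that are only continuous, Example 4.5 rules out a general theorem for ordinary least squares under (W). A suitable weight matrix restores consistency. The construction uses the duality behind linear estimation of linear functionals; see Donoho [8].

**Theorem 6.1.** *Let $\Theta$ be a compact metric space. Let the $t_j$ be deterministic points of an arbitrary set, with each $y(t_j;\cdot)$ continuous. Suppose $E\langle c,\mathcal E\rangle_n^2\le K^2\|c\|_n^2$ for all $c$ and $n$, and let (W) hold at every measure.*

*Then there are positive semidefinite $n\times n$ matrices $\Omega_n$, depending only on the model and the times, with the following property. For every $P_0$, any minimizers of*
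$$(V-v_P)^{\mathsf T}\Omega_n(V-v_P)$$
*over $\mathcal P(\Theta)$ converge to $P_0$ almost surely.*

*Proof.* For $\eta>0$, consider the convex set
$$\mathcal C_\eta=\Big\{c+\sum_ja_jy(t_j;\cdot):\ c\in\mathbb R,\ a\text{ finitely supported},\ \sum_ja_j^2\le\eta^2\Big\}.$$
We claim that it is dense in $C(\Theta)$. Otherwise, the separation and Riesz representation theorems [9] give a nonzero signed measure $\nu$ whose integrals over $\mathcal C_\eta$ are bounded above. This forces
$$\nu(\Theta)=0,\qquad\sum_j\Big(\int y(t_j;\theta)\,d\nu\Big)^2<\infty .$$
Such a $\nu$ is a multiple of a difference of two distinct probability measures, which contradicts (W).

Let $\varphi_1,\varphi_2,\dots$ be dense in $C(\Theta)$. For $i\le r$, approximate $\varphi_i$ uniformly to within $2^{-r}$ by a member of $\mathcal C_{2^{-r}}$, with coefficient sequence $a^{r,i}$. Choose $n_1<n_2<\cdots$ so that the $a^{r,i}$ vanish beyond $n_r$. Put $\Omega_n=0$ for $n<n_1$, and
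$$\Omega_n=\sum_{i\le r}a^{r,i}(a^{r,i})^{\mathsf T}\qquad\text{for }n_r\le n<n_{r+1}.$$

For these $n$, the cost at $P_0$ is $\xi_r^2=\sum_{i\le r}\langle a^{r,i},\mathcal E\rangle_{n_r}^2$, where $\xi_r\ge0$. Its mean is at most $K^2r4^{-r}$, so $\xi_r\to0$ almost surely.

A minimizer $P_n$ has cost at most $\xi_r^2$. Hence $|\langle a^{r,i},v_{P_n}-v_{P_0}\rangle_n|\le2\xi_r$, and
$$\Big|\int\varphi_i\,d(P_n-P_0)\Big|\le2\xi_r+2^{1-r}\qquad(i\le r).$$
This proves weak convergence. ∎

For i.i.d. Gaussian errors, (W) is also necessary in this setting, by the last paragraph of the proof of Theorem 4.3.

## 7 Concluding Remarks

For an identifiable analytic model with an infinite parameter set and i.i.d. Gaussian errors, condition (4.4) decides whether consistent estimation is possible. When it is possible, ordinary least squares succeeds almost surely at every ample measure, and in probability uniformly over all measures. Neither a limiting design nor a rate of divergence is needed for these conclusions.

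Several questions remain. Example 4.4 shows that almost sure convergence can fail at a measure that is not ample, but we have not characterized the measures at which this can happen. Our results for ordinary least squares use a single real regressor, and all our proofs use times fixed in advance. Finally, we obtain no rate in the Prohorov metric; this would require quantitative information on the inverse of $P\mapsto v_P$.
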